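# A Short Proof of Delay Optimal Threshold Scheduling for a Loss-Free Energy Harvesting Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting transmitter with an empty battery must either hold its packets or draw on a Reliable Energy Source (RES). Liu, Dai and Chen showed that, under an average constraint on the RES power, the average delay is minimized by a threshold rule on the backlog, and that the optimal threshold is the smallest affordable one. Their model has Bernoulli batch arrivals, a finite battery, at most one transmission per slot and no data overflow. Their proof treats three combinations of batch sizes separately. We give one short proof for all batch sizes in this model, assuming that the problem is feasible, the data rate lies strictly between zero and one, and the harvesting rate is positive. The main observation is that a slot maps L-shaped paths of the state space to L-shaped paths. Optimality then comes down to inserting a number into a sorted list.

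## I. Introduction

Harvested energy is free, but it arrives at random times and can be stored only in limited amounts. A backup supply removes the resulting delays, at a cost. The scheduler of such a link has to decide which energy shortages are worth paying for.

Scheduling on harvested energy alone was studied in [2] for arrivals known in advance and in [3] for random arrivals. The work closest to ours is that of Liu, Dai and Chen [1], who added an RES with an average power constraint. They wrote the problem as a Linear Program (LP) in the steady-state probabilities, and their main result [1, Theorem 5] is that its solution has a threshold structure. With data batches of size $k_1$ and energy batches of size $k_2$, they cover $k_1=k_2=1$, $k_1=1<k_2$ and $k_2=1<k_1$. Each case has its own power formula, bounds and exchange argument.

Related models have been analyzed by dynamic programming. Lagrangian relaxation and vanishing discount were applied to a link with grid and harvested power in [4]. For a link without a battery, threshold optimality was derived in [5] from a relaxed problem and the geometry of the delay-power region. Value iteration was used in [6] to obtain a threshold structure with an RES in a large-capacity regime. Such structure is not automatic: with variable rates and a buffer that drops packets, the optimal policy of an energy harvesting transmitter can fail to be monotone [7].

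In this paper, we prove the theorem of [1] by one argument for all $k_1,k_2\ge1$. We keep the assumption of [1] that no data overflows. The data rate lies in $(0,1)$, the harvesting rate is positive, and the problem is assumed feasible. The proof iterates one linear operator, which charges RES energy the price that makes waiting and transmitting equally costly at the threshold. No balance equation is solved, and no discounting, duality theorem or result of [1] is used.

Several ingredients are classical. Propagating convexity through an iteration is standard in queueing control [8], and mixing two policies to meet a constraint goes back at least to [9]. The indifference price is the idea behind Whittle's index [10]. It is updated alongside an iteration in [11], and the marker in Appendix A resembles the restart construction of [12]. What we add is the invariant family of L-shaped paths and its use with this price.

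Section II describes the model, and Section III gives two lemmas on the Markov chain. Section IV recalls the LP, and Section V states the theorem. Sections VI and VII contain an example and conclusions. The proofs are in the Appendix.

## II. System Model

### A. System Description

We use the Markov chain of [1, Section III]. The state $(i,j)$ records $i\ge0$ queued data packets and $j\in\{0,\dots,Q_2\}$ stored energy packets, where $1\le Q_2<\infty$. In each slot, $a_1=k_1$ data packets arrive with probability $\eta_1$, and otherwise $a_1=0$. Likewise, $a_2=k_2$ energy packets arrive with probability $\eta_2$, and otherwise $a_2=0$. All arrivals are independent. After the arrivals, the backlog and the battery level are

$$(x,b)=\big(i+a_1,\ \min\{j+a_2,Q_2\}\big).\tag{1}$$

We write $\bar\eta_l=1-\eta_l$ and $[z]^+=\max\{z,0\}$, and assume throughout that

$$0<k_1\eta_1<1,\qquad \eta_2>0.\tag{2}$$

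Thus a slot brings energy but no data with probability $\mu_0=\bar\eta_1\eta_2>0$.

In [1], the data buffer size $Q_1$ is assumed so large that no overflow occurs. When $k_1>1$, a long run of arrivals overflows every finite buffer, so this assumption means $Q_1=\infty$. When $k_1=1$, we also allow a finite $Q_1$, as the restriction that the queue never exceeds $Q_1$. Buffers that drop packets are not considered.

### B. Stochastic Scheduling

If $x,b\ge1$, a packet is sent on harvested energy and the next state is $(x-1,b-1)$. If $x=0$, the next state is $(0,b)$. The remaining event, $x\ge1$ and $b=0$, is a *shortage at backlog $x$*. The source then transmits from the RES ($u=1$) or waits ($u=0$), and the next state is $(x-u,0)$. Outside shortages, $u=0$.

A policy transmits in a shortage with probability $g_i$ if $a_1=k_1$, and with probability $f_i$ if $a_1=0$. The *threshold-$m$ policy* transmits exactly in the shortages with $x>m$.

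### C. Average Delay and Power Consumption

A *steady state* is an invariant distribution $\pi$ of some policy with finite mean queue length. With $\pi_i=\sum_j\pi_{(i,j)}$, its delay and normalized RES power are

$$\bar D=\frac1{k_1\eta_1}\sum_i i\,\pi_i,\qquad \bar P=\Pr\{u=1\}.$$

Each policy has at most one invariant distribution, because $(0,Q_2)$ is reachable from every state. Under the threshold-$m$ policy, the queue changes by $a_1-1$ whenever $i>m$. The drift of $i^2$ is therefore finite everywhere and at most $-\delta(1+i)$ outside a finite set, for some $\delta>0$. By Foster's criterion [13], this gives an invariant distribution with finite mean. We denote it by $\pi^{(m)}$ and its power by $\tilde p_m$.

## III. Two-Dimensional Markov Chain Analysis

Fix an integer $m\ge0$. The *data slopes* and *energy slopes* of a real function $V$ on the states are

$$\begin{aligned}\Delta_1V(i,j)&=V(i,j)-V(i-1,j)&&(i\ge1),\\ \Delta_2V(i,j)&=V(i,j)-V(i,j+1)&&(j<Q_2).\end{aligned}$$

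With the convention $\Delta_1V(0,0)=0$, define the *price* $\lambda(V)=\Delta_1V(m,0)$. For arrivals $a=(a_1,a_2)$ and $(x,b)$ as in (1), let

$$K_aV(i,j)=\begin{cases}V(x-1,b-1),&x\ge1,\ b\ge1,\\ V(x-1,0)+\lambda(V),&x>m,\ b=0,\\ V(x,b),&\text{otherwise.}\end{cases}\tag{3}$$

This is the value of $V$ after one slot of the threshold-$m$ policy, plus the price of any RES energy used. Let $KV=\mathbb E[K_aV]$, a linear function of $V$. With the queue cost $c(i,j)=i$, put

$$V_n=\sum_{t=0}^{n-1}K^tc,\qquad\lambda_n=\lambda(V_n),$$

so that $V_0=0$ and $V_{n+1}=c+KV_n$.

**Lemma 1.** *Every slope of $K^nc$ lies in $[0,1]$ and tends to zero as $n\to\infty$.*

*Proof:* See Appendix A.

In particular, the slopes of $V_n$ are nonnegative, and $0\le\lambda_n\le\lambda_{n+1}$.

**Lemma 2.** *For $n>m$,*

$$\begin{aligned}\Delta_1V_n(x,0)&\le\lambda_n-\mu_0^m&&(1\le x<m),\\ \Delta_1V_n(x,0)&\ge\lambda_n+\mu_0^m&&(x>m).\end{aligned}$$

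*Proof:* See Appendix B.

*Remark:* An RES transmission at backlog $x$ saves $\Delta_1V_n(x,0)$ and costs $\lambda_n$. By Lemma 2, it is strictly unprofitable below $m$ and strictly profitable above $m$.

## IV. LP Problem Formulation

For a probability vector $\pi$ and $x\ge1$, define

$$d_x=\bar\eta_2\big(\bar\eta_1\pi_{(x,0)}+\eta_1\pi_{(x-k_1,0)}\big),$$

$$\Theta_l(x)=\frac{\eta_1}{\bar\eta_1}\sum_{i=x-k_1+1}^{x-1}\pi_i,\qquad\Theta_u(x)=\Theta_l(x)+\frac{d_x}{\bar\eta_1},$$

where terms with a negative index vanish. Here $d_x$ is the probability of a shortage at backlog $x$. The LP of [1], over probability vectors with finite mean, is

$$\begin{aligned}\min\ \ &\bar D\\ \text{s.t.}\ \ &\bar P\le p_{max},&&\text{(a)}\\ &\Theta_l(x)\le\pi_x\le\Theta_u(x)\quad(x\ge1),&&\text{(b)}\\ &\pi\text{ satisfies the balance equations at all }(i,j)\text{ with }j>0.&&\text{(c)}\end{aligned}\tag{4}$$

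The equations in (c) do not involve the policy. For $k_1=1$ and finite $Q_1$, we add the constraints $\pi_x=0$ for $x>Q_1$.

The next lemma translates between (4) and policies. Its identity is the cut equation behind [1, Lemma 3], which we derive for all batch sizes at once.

**Lemma 3.** *A probability vector with finite mean satisfies (4b) and (4c) if and only if it is a steady state. In that case, the probability $w_x\in[0,d_x]$ of waiting in a shortage at backlog $x$ satisfies*

$$\pi_x=\Theta_l(x)+w_x/\bar\eta_1.\tag{5}$$

*Proof:* See Appendix C.

*Remark:* By (5), $\pi_x=\Theta_u(x)$ means that the source always waits in a shortage at backlog $x$, and $\pi_x=\Theta_l(x)$ means that it never does. Also, $\bar P=\sum_x(d_x-w_x)$ is linear in $\pi$. The particular coefficients by which [1] expresses $\bar P$ are not needed.

*Remark:* For $k_1=k_2=1$, the upper bound is written in [1] as $\phi\pi_{(x-1,0)}$ with $\phi=\eta_1\bar\eta_2/\mu_0$. This is the same constraint. In that case the set $\{i,j>0\}$ cannot be entered and is eventually left, so (4c) gives it zero mass. Hence $\Theta_u(x)-\pi_x=\eta_2(\phi\pi_{(x-1,0)}-\pi_x)$.

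## V. Delay Optimal Scheduling Under Power Constraint

**Theorem 4.** *Let $k_1,k_2\ge1$ and assume (2). Let $Q_1=\infty$, or let $k_1=1$ and $Q_1$ be finite. Suppose that (4) is feasible, and put*

$$i^*=\min\{m\ge0:\tilde p_m\le p_{max}\},\qquad\min\emptyset=\infty.$$

*Then (4) has an optimal solution, and every optimal solution $\pi^*$ satisfies*

$$\begin{aligned}\bar P&\le p_{max},\\ \pi^*_x&=\Theta_u(x)\quad(1\le x<i^*),\\ \pi^*_x&=\Theta_l(x)\quad(x>i^*).\end{aligned}\tag{6}$$

*Moreover, $i^*\le Q_1$, and $i^*$ is finite whenever $p_{max}>0$.*

*Proof:* See Appendix D.

*Remark:* In the notation of [1], the lines of (6) read $\pi^*a_0\le p_{max}$, $\pi^*a_x^u=0$ and $\pi^*a_x^l=0$. Thus Theorem 4 is [1, Theorem 5], extended to the case in which both $k_1$ and $k_2$ exceed one.

*Remark:* Any statement about the optimal solution presupposes feasibility. We assume it directly because the condition $p_{max}>k_1\eta_1-k_2\eta_2$ of [1] does not guarantee it. For example, if $Q_2=1$, each harvest yields at most one usable energy packet, so $\bar P\ge k_1\eta_1-\eta_2$ for every $k_2$.

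## VI. Numerical Example

Take $k_1=2$, $k_2=Q_2=1$, $\eta_1=1/4$ and $\eta_2=1/2$. Thresholds $0$ and $1$ have mean queue lengths $1/2$ and $3/4$, and powers $\tilde p_0=1/5$ and $\tilde p_1=3/20$. For $3/20\le p_{max}<1/5$, we have $i^*=1$. The optimum constructed in Appendix D mixes these two steady states and has mean queue length $3/2-5p_{max}$. The prices $\lambda_n$ for $m=1$ increase to $5$, the rate at which power is traded for queue length.

## VII. Conclusions

We reproved the threshold theorem of Liu, Dai and Chen for a loss-free link, under (2) and feasibility, by one argument for all batch sizes. The battery adds a second dimension to the state, but convexity is needed only along a family of paths that the dynamics preserve. The argument uses the facts that a slot carries at most one packet and that no packet is dropped. We make no claim for variable rates or lossy buffers.

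## Appendix

### A. Proof of Lemma 1

Taking differences in (3), with $(x,b)$ as in (1), gives

$$\Delta_1K_aV(i,j)=\begin{cases}\Delta_1V(x-1,b-1),&b\ge1,\ x\ge2,\\ \Delta_2V(0,b-1),&b\ge1,\ x=1,\\ \Delta_1V(x,0),&b=0,\ x\le m,\\ \Delta_1V(x-1,0),&b=0,\ x>m,\end{cases}\tag{7}$$

$$\Delta_2K_aV(i,j)=\begin{cases}0,&b=Q_2,\\ \Delta_2V(0,b),&b<Q_2,\ x=0,\\ \Delta_2V(x-1,b-1),&0<b<Q_2,\ x\ge1,\\ \Delta_1V(\min\{x,m\},0),&b=0,\ x\ge1.\end{cases}\tag{8}$$

Read these formulas as the random move of a marker from the slope on the left to the slope on the right. The marker is deleted when the right side is $0$ or $\Delta_1V(0,0)$. A slope of $K^nc$ is then the expected slope of $c$ at the marker after $n$ independent moves, where a deleted marker counts as zero. Since the slopes of $c$ lie in $[0,1]$, it suffices to show that deletion is almost sure.

One move takes the marker's first coordinate from $i$ to at most $\max\{i+a_1-1,m\}$. Since $\mathbb E[a_1]<1$, the law of large numbers shows that, almost surely, the marker is deleted or visits $\{i\le m\}$ infinitely often.

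After any such visit, $m+Q_2$ consecutive slots with $a=(0,k_2)$ delete the marker. If it survives the first $m$, it is an energy slope with $i=0$, and the remaining slots raise its battery coordinate until $b=Q_2$. This run has the fixed probability $\mu_0^{m+Q_2}>0$, so deletion is almost sure. ∎

### B. Proof of Lemma 2

The *hook* $H(i,j)$ is the L-shaped path

$$(i,Q_2),\ (i,Q_2-1),\ \dots,\ (i,j),\ (i+1,j),\ (i+2,j),\ \dots$$

The *list* of $V$ on $H(i,j)$ is its sequence of increments along this path:

$$\Delta_2V(i,Q_2-1),\ \dots,\ \Delta_2V(i,j),\ \Delta_1V(i+1,j),\ \Delta_1V(i+2,j),\ \dots$$

*1) One slot maps hooks to hooks.* The arrivals map $H(i,j)$ onto $H(x,b)$, sending its first $b-j+1$ states to $(x,Q_2)$. Service from harvested energy then maps $H(x,b)$, in order, onto $H([x-1]^+,[b-1]^+)$, omitting the first state if $x\ge1$. Finally, if $b=0$, the RES moves every state $(l,0)$ with $l\ge\max\{x,m+1\}$ one step back along this hook and charges $\lambda(V)$.

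Hence the list of $K_aV$ on $H(i,j)$ comes from the list of $V$ on $H([x-1]^+,[b-1]^+)$ by three edits:

- if $x\ge1$, delete the first entry;
- if $b=0$, insert $\lambda(V)$ just before the entry $\Delta_1V(\max\{x,m+1\},0)$;
- put $b-j$ zeros in front.

*2) The lists stay sorted.* We show by induction that

$$\text{every list of }V_n\text{ is nondecreasing, and }\Delta_2V_n\le\lambda_n\text{ everywhere.}\tag{9}$$

This holds for $V_0=0$. Assume it for $n$. The list on $H(0,0)$ is nonnegative and nondecreasing, so

$$\Delta_1V_n(l,0)\le\lambda_n\quad(l\le m),\qquad\Delta_1V_n(l,0)\ge\lambda_n\quad(l>m).\tag{10}$$

An inserted $\lambda_n$ is preceded only by energy slopes and by slopes $\Delta_1V_n(l,0)$ with $l\le m$. It is followed only by slopes $\Delta_1V_n(l,0)$ with $l>m$. By (9) and (10), the insertion keeps the list sorted. So do the other two edits, since all entries are nonnegative. The lists of $c$ are sorted too, and therefore so are those of $V_{n+1}=c+\mathbb E[K_aV_n]$.

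Since $\Delta_2c=0$, (8)–(10) also give $\Delta_2V_{n+1}\le\lambda_n\le\lambda_{n+1}$. This proves (9), and hence (10), for all $n$.

*3) Strictness.* For $i\ge0$ and $j<Q_2$, let $\kappa_n(i,j)$ be $\Delta_1V_n(i+1,j)$ minus the preceding entry in the list on $H(0,j)$. By step 2, every term of $c+\mathbb E[K_aV_n]$ contributes a nonnegative amount to $\kappa_{n+1}(i,j)$.

For $i=0$, the term $c$ contributes $1$. For $i\ge1$, (7) shows that the arrival $a=(0,k_2)$ contributes $\mu_0\kappa_n(i-1,b-1)$, where $b=\min\{j+k_2,Q_2\}$. By induction, $\kappa_n(i,j)\ge\mu_0^i$ for $n>i$. Applying this with $j=0$ and $i=m$, and also with $i=m-1$ if $m\ge2$, strengthens (10) to the lemma. ∎

### C. Proof of Lemma 3

Start a slot with distribution $\pi$ under any policy. The final queue length is $[i+a_1-1]^+$, plus one if the source waits in a shortage. For $x\ge1$, it is at least $x$ with probability

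$$\Pr\{i+a_1\ge x+1\}+w_x=\sum_{l\ge x}\pi_l-\bar\eta_1\big(\pi_x-\Theta_l(x)\big)+w_x.$$

So the slot preserves the distribution of the queue length exactly when (5) holds for all $x\ge1$. In particular, a steady state satisfies (5), and hence (4b). It satisfies (4c) by invariance.

Conversely, suppose that (4b) and (4c) hold. By (4b), the waiting probability at each backlog can be chosen so that (5) holds. The slot then preserves every $\pi_i$. By (4c), it preserves every $\pi_{(i,j)}$ with $j>0$. Hence it preserves $\pi$. ∎

### D. Proof of Theorem 4

*1) Comparing two steady states.* Fix $m\ge0$, and write $\pi V$ for the mean of $V$ under $\pi$. For a steady state $\pi$, let

$$\varepsilon(\pi)=\sum_{1\le x<m}(d_x-w_x)+\sum_{x>m}w_x$$

be the probability of using the RES below $m$ or waiting above $m$. In a stationary slot from $(i,j)$ to $(i',j')$, definition (3) gives

$$V_n(i',j')+\lambda_nu=K_aV_n(i,j)+r_n,$$

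where

$$r_n=\begin{cases}\lambda_n-\Delta_1V_n(x,0),&\text{if the RES is used at }x\le m,\\ \Delta_1V_n(x,0)-\lambda_n,&\text{if the source waits at }x>m,\\ 0,&\text{otherwise.}\end{cases}$$

Note that $r_n=0$ at $x=m$. So $\mathbb E[r_n]=0$ if $\varepsilon(\pi)=0$, and in general Lemma 2 gives $\mathbb E[r_n]\ge\mu_0^m\varepsilon(\pi)$ for $n>m$.

All terms are integrable, since $V_n$ has bounded slopes. Taking expectations and using $V_n-KV_n=c-K^nc$, we get

$$\pi c+\lambda_n\bar P(\pi)=\pi K^nc+\mathbb E[r_n].$$

Subtract the same identity for a steady state $\pi^\circ$ with $\varepsilon(\pi^\circ)=0$. The difference $K^nc(i,j)-K^nc(0,Q_2)$ is a sum of at most $i+Q_2$ slopes. Hence $\pi K^nc-\pi^\circ K^nc\to0$ by Lemma 1 and dominated convergence, and

$$\pi c-\pi^\circ c=\lambda_n\big(\bar P(\pi^\circ)-\bar P(\pi)\big)+\mathbb E[r_n]+o(1).\tag{11}$$

Since $\lambda_n\ge0$, with equality if $m=0$, it follows that

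$$\pi c\ge\pi^\circ c+\mu_0^m\,\varepsilon(\pi)\qquad\text{if }m=0\text{ or }\bar P(\pi)\le\bar P(\pi^\circ).\tag{12}$$

*2) The optimal solution.* Suppose that $i^*$ is finite and at most $Q_1$, and take $m=i^*$. If $m=0$, let $\pi^\circ=\pi^{(0)}$. Otherwise $\tilde p_m\le p_{max}<\tilde p_{m-1}$, and we let $\pi^\circ$ be the convex combination of $\pi^{(m-1)}$ and $\pi^{(m)}$ with power $p_{max}$.

By Lemma 3 and linearity, $\pi^\circ$ is a steady state with $\varepsilon(\pi^\circ)=0$. If $k_1=1$, it has no mass above level $m$, so it also respects a finite $Q_1$. Thus $\pi^\circ$ is feasible.

Inequality (12) applies to every feasible $\pi$. Therefore $\pi^\circ$ is optimal, and every optimal $\pi^*$ has $\varepsilon(\pi^*)=0$. By (5), this is (6).

*3) The range of $i^*$.* Let $\pi$ be feasible. If $Q_1$ is finite, repeat the argument with $m=Q_1+1$, $\pi^\circ=\pi^{(Q_1)}$ and the cost $c(i,j)=[i-Q_1]^+$. The proofs of Lemma 1, (10) and (11) use only that $c$ is a convex function of $i$ with increments in $[0,1]$, so they still apply. Now $\pi c=\pi^\circ c=0$, $r_n\ge0$ by (10), and $\lambda_n\ge\lambda(c)=1$ for $n\ge1$. So (11) forces $\tilde p_{Q_1}\le\bar P(\pi)\le p_{max}$. Hence $i^*\le Q_1$, and step 2 applies.

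The only remaining case is $Q_1=i^*=\infty$, for which we return to $c(i,j)=i$. Here $\bar P(\pi)<\tilde p_m$ for every $m$. An RES transmission under threshold $m$ leaves at least $m$ packets in the queue, so (12) gives

$$\pi c\ge\pi^{(m)}c\ge m\tilde p_m\ge m\,p_{max}\qquad\text{for all }m.$$

Hence $p_{max}=0$. The only feasible point is then the invariant distribution of the policy that always waits. It is optimal, and it satisfies (6) by (5). ∎
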